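# Exact adaptive estimation of the shape of a quasi-periodic function with unknown periods: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f(t/\theta_1,\dots,t/\theta_d)$ with $d\ge2$ unknown periods is observed in Gaussian white noise during a time $T$. The frequency vector lies in a given Diophantine class with exponent $\tau>d-1$ and a small enough constant. The shape $f$ has Sobolev smoothness $\beta>\tau/2$ and is estimated in $\mathbb L_2$, up to the linear changes of coordinates that the signal cannot reveal. With known periods, Pinsker's bound is attained. With unknown periods, we show that the minimax quadratic risk has order
$$T^{-2\beta/(2\beta+d)}+T^{-3\beta/(\beta+d+(d+1)\tau)},$$
and that Pinsker's bound is attainable for every Sobolev radius if and only if $\beta>(2(d+1)\tau-d)/4$. One estimator, which uses neither the smoothness nor the radius, achieves the rate in both regimes and the exact constant above the threshold. For $\beta<(2d^2-d-2)/4$, the maximal risk over shapes of any estimator misses Pinsker's rate on a set of frequencies whose Lebesgue measure stays bounded away from zero.

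*Key words:* quasi-periodic function, unknown periods, Pinsker's constant, adaptive estimation, minimax lower bound, integer relations.

*Mathematics Subject Classification:* 62G05, 62G20, 62C20, 11J83.

## 1. Introduction

Suppose that a process is recorded on $[-T/2,T/2]$ and obeys
$$dX_t=f(t/\theta_1,\dots,t/\theta_d)\,dt+dW_t. \tag{1}$$
Here $W$ is a standard Brownian motion, and $f$ is a real function with period 1 in each variable and Fourier coefficients $(c_k)_{k\in\mathbb Z^d}$. Both $f$ and the frequency vector $\omega=(1/\theta_1,\dots,1/\theta_d)$ are unknown. The drift is the quasi-periodic signal
$$g(t)=\sum_{k\in\mathbb Z^d}c_k\,e^{2i\pi (k\cdot\omega) t}. \tag{2}$$
We call $k$ the *label* of the spectral line $k\cdot\omega$. Such signals describe regular motion in celestial mechanics, and the response of a nonlinear device to several tones.

For $d=1$, Castillo, Lévy-Leduc and Matias [5] showed that the unknown period costs nothing. Under an identifiability condition, and given an accurate preliminary estimator of the period, Pinsker's constant is attained adaptively over Sobolev balls of smoothness $\beta\ge2$. Their Remark 5 asks whether this persists when the model depends on the nuisance parameter in a more general way.

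We determine how far their conclusion extends in model (1) with $d\ge2$. For frequencies of Diophantine exponent $\tau>d-1$, put
$$\kappa=d+(d+1)\tau,\qquad \beta_c=\frac{2\kappa-3d}{4}=\frac{2(d+1)\tau-d}{4}. \tag{3}$$
Assume that $\beta>\tau/2$ and that the Diophantine constant is small enough. If $\beta>\beta_c$, exact adaptation remains possible. If $\beta<\beta_c$, even the rate is lost: the minimax risk has order $T^{-3\beta/(\beta+\kappa)}$, against $T^{-2\beta/(2\beta+d)}$ for known frequencies.

The loss is not confined to exceptional frequencies. For example, take $d=3$ and $\beta=2$. For almost every known $\omega$, the minimax risk has order $T^{-4/7}$. For unknown $\omega$, every estimator has maximal risk at least of order $T^{-6/13}$ on a set of frequencies whose measure is bounded below. Thus the range $\beta\ge2$ of [5] cannot be kept with three periods.

The cause is that a line may be located very accurately while its label remains uncertain. Informally, $d+1$ lines with labels of size $K$ satisfy an integer relation of height $K^d$. There are so many relations of this height that a wrong one can be made to hold by moving the lines by $K^{-\kappa}$. A line of amplitude $K^{-\beta}$ can only be located to within $K^\beta T^{-3/2}$. Equating these two lengths gives the new rate.

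Let us recall the closest earlier work. A single period with unknown shape is treated in [10, 11, 4], and from the Bayesian side in [17]. Sums of periodic functions with unknown periods are studied in [12, 9]. In those additive models all labels lie on the coordinate axes, so the combination tones used in our lower bound are absent. Butucea and Matias [2] found a finite-dimensional nuisance parameter that slows a nonparametric rate in deconvolution, through a different mechanism.

The computation of frequencies and Fourier coefficients from a quasi-periodic trajectory is a classical numerical problem [13, 8]. Ruth, Kulik and Burby [16] observe that small denominators make labels ambiguous, and resolve them with a smoothness prior and lattice reduction. The rule that a relation among $n$ numbers with $m$-digit coefficients needs about $nm$ digits of accuracy is familiar in integer relation detection [1], and it underlies the informal count above. We know of no earlier minimax bound for the labelling problem.

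Section 2 presents the assumptions, the benchmark with known frequencies (Theorem 1) and the adaptive estimator (Theorem 2). Section 3 gives the lower bounds (Theorems 3 and 5). All proofs are in Section 4.

## 2. Estimation Procedure

**2.1. MAIN ASSUMPTIONS.** Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and limits are taken as $T\to\infty$.

*Assumptions on the frequencies.* Fix $\tau>d-1$ and $\gamma>0$. We assume that

**(P)** $\quad\omega\in\Omega=\{\omega\in\mathbb R^d:\ |\omega|\le1,\ |k\cdot\omega|\ge\gamma|k|^{-\tau}\ \text{ for all }k\in\mathbb Z^d\setminus\{0\}\}.$

The complement of $\Omega$ in the unit ball has measure $O(\gamma)$, because $\sum_{k\neq0}|k|^{-1-\tau}<\infty$. We take $\gamma$ small enough for $\Omega$ to be nonempty.

*Assumptions on $f$.* For some $\beta>\tau/2$ and $L>0$,

**(F)** $\quad f\in W(\beta,L)=\Big\{f \text{ real}:\ \sum_k\max(1,|2\pi k|)^{2\beta}|c_k|^2\le L\Big\}.$

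The series (2) then converges in $\mathbb L_2[-T/2,T/2]$ by Lemma 1 below, and its sum is the meaning given to the drift in (1).

For a fixed $0<h\le1/(d+1)$, let $\mathcal F(h)$ be the class of $f$ such that
$$\sum_{k\notin\Lambda}|c_k|^2\ge h\sum_{k\ne0}|c_k|^2\qquad\text{for every proper subgroup }\Lambda\text{ of }\mathbb Z^d .$$
This is the $d$-dimensional form of the identifiability condition in [10, 5].

*The loss.* Extend coefficient sequences by zero to $\mathbb Q^d$, and let $\|\cdot\|$ be the $\ell_2$ norm. If $c'\circ A=c$ and $\omega=A^\top\omega'$ for some $A\in GL_d(\mathbb Q)$, then $(\omega,f)$ and $(\omega',f')$ produce the same signal. We therefore use the pseudo-distances
$$\rho(f',f)=\inf_{A\in GL_d(\mathbb Q)}\|c'\circ A-c\|,\qquad \rho_{\mathbb Z}(f',f)=\inf_{A\in GL_d(\mathbb Z)}\|c'\circ A-c\| .$$
The second is the $\mathbb L_2$ distance up to an automorphism of the torus, and it is the natural loss on $\mathcal F(h)$. Clearly $\rho\le\rho_{\mathbb Z}\le\|f'-f\|_2$. All lower bounds are proved for the smallest loss $\rho$ and inside $\mathcal F(h)$.

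**2.2. LINEAR ESTIMATORS WITH KNOWN FREQUENCIES.** Let $v_d$ be the volume of the unit ball, and put
$$r_T=T^{-\beta/(2\beta+d)},\qquad C^*=\Big(\frac{L(2\beta+d)}{d}\Big)^{\frac d{2\beta+d}}\Big(\frac{v_d\,\beta}{(2\pi)^d(\beta+d)}\Big)^{\frac{2\beta}{2\beta+d}}.$$
We use Pinsker's theorem [15] in the following form. If the coordinates of $f$ in the real trigonometric basis are observed with independent $\mathcal N(0,1/T)$ errors, the minimax squared $\mathbb L_2$ risk on $W(\beta,L)$ is $(C^*+o(1))r_T^2$.

Define the weights $q^{N,\beta'}_k=(1-(|k|/N)^{\beta'})_+$ for $k\in\mathbb Z^d$. If $\beta'\ge\beta$, their squared bias on $W(\beta,L)$ is at most $L(2\pi N)^{-2\beta}$. Let $q^0$ denote these weights for some $\beta'\in[\beta,\beta+1/T]$ and
$$N=\Big\lfloor\Big(\frac{LT(2\beta+d)(\beta+d)}{(2\pi)^{2\beta}d\,v_d\,\beta}\Big)^{1/(2\beta+d)}\Big\rfloor .$$
Evaluating $\|q^0\|^2$ as a Riemann sum gives
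$$\sup_{f\in W(\beta,L)}\big\{\|(1-q^0)c\|^2+\|q^0\|^2/T\big\}\le(C^*+o(1))\,r_T^2. \tag{4}$$

**Theorem 1** (known frequencies). *Let $\beta>\tau/2$ and $L>0$, and let $\omega\in\Omega$ be known. Then*
$$\lim_{T\to\infty}r_T^{-2}\inf_{\hat f}\sup_{f\in W(\beta,L)}\mathbb E_{\omega,f}\,\rho^2(\hat f,f)=C^*.$$
*The limit is unchanged if $\rho$ is replaced by $\rho_{\mathbb Z}$ or by the $\mathbb L_2$ distance, or if $f$ is restricted to $\mathcal F(h)$.*

**2.3. A DATA-DRIVEN ESTIMATOR.** Equip $\mathbb L_2[-T/2,T/2]$ with the norm $\|u\|_T^2=T^{-1}\int|u|^2$. Let $B_K=\{k\in\mathbb Z^d:|k|\le K\}$, and define
$$z(\lambda)=\frac1T\int_{-T/2}^{T/2}e^{-2i\pi\lambda t}\,dX_t,\qquad y(\lambda)=\frac{z'(\lambda)}T .$$
Let $E=E_{\omega,K}$ map $(x_k)_{k\in B_K}$ to the function $\sum_k x_ke^{2i\pi (k\cdot\omega) t}$. Let $P_{\omega,K}=E(E^*E)^{-1}E^*$ be the projection onto its range. It is applied to the data by setting $E^*X=(z(k\cdot\omega))_{k\in B_K}$. Finally, put
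$$\ell=\log T,\quad \sigma=\frac{\ell^2}{\sqrt T},\quad \bar K=T^{3/(2\kappa)},\quad p=\frac{2d}{1+\tau}<2,\quad \eta=\frac{2-p}4 .$$

*2.3.1. Choice of the frequencies.* Fix a $T^{-3}$-net $\Omega_T\subset\Omega$ with $O(T^{3d})$ points. For $\omega'\in\Omega_T$ and an integer $1\le K\le\bar K$, let
$$\nu_k=\#\{l\in B_K:\ |z(l\cdot\omega')|\ge|z(k\cdot\omega')|/2\},$$
$$V(\omega',K)=1+\sqrt T\max\big\{\nu_k^{-\eta}\,|y(k\cdot\omega')|:\ k\in B_K,\ |z(k\cdot\omega')|\ge4\sigma\big\},$$
with $\max\emptyset=0$. The statistic $V$ is small when $z$ is nearly stationary at every strong candidate line. The tolerance grows with the rank of the line, which avoids a logarithmic loss in the rate.

Choose $(\hat\omega,\hat K)$ to minimize
$$-\|P_{\omega',K}X\|_T^2+\frac{\#B_K}T+\frac{\ell^3K^{d/2}}T+\frac{\big(K\,V(\omega',K)\big)^{2\kappa}}{T^3}. \tag{5}$$
Write $z_k=z(k\cdot\hat\omega)$ for $k\in B_{\hat K}$.

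*2.3.2. Choice of the weights.* The coordinates attached to $\hat\omega$ need not be those in which $f$ is smooth. Let $\mathcal A_T$ be the set of matrices $M'M^{-1}$, where $M$ and $M'$ are nonsingular $d\times d$ matrices with columns in $B_{\bar K}$. Let $\mathcal Q_T$ consist of the weights $q^{N,\beta'}\circ A^{-1}$, where $A\in\mathcal A_T$, $N\le T$ is a positive integer, and $\beta'\le T$ is a positive multiple of $1/T$.

We select by unbiased risk estimation, as in [7, 6]. Let $\hat q\in\mathcal Q_T$ minimize
$$U(q)=\sum_{k\in B_{\hat K}}\big\{(1-q_k)^2|z_k|^2+2q_k/T\big\}.$$
The estimator $\tilde f_T$ has coefficients $\tilde c_k=\hat q_kz_k$ on $B_{\hat K}$ and zero elsewhere.

*2.3.3. Choice of the lattice.* This step is needed only for the loss $\rho_{\mathbb Z}$. Put
$$\Psi(\Lambda)=\sum_{k\in B_{\hat K}\setminus\Lambda}\big(|z_k|^2-1/T\big).$$
Among the integer matrices $A\in\mathcal A_T$ with $\Psi(A\mathbb Z^d)\le\frac h2\Psi(\{0\})$, choose $\hat A$ with the largest $|\det A|$. Take $\hat A=I$ if there is none. The estimator $\tilde f_T^{\,h}$ has coefficients $(\tilde c_{\hat Ak})_{k\in\mathbb Z^d}$.

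Both estimators use $\gamma$ and $\tau$, and the second also uses $h$. Neither uses $\beta$ or $L$.

**Theorem 2** (adaptive upper bound). *For every $\beta>\tau/2$ and $L>0$ there is a constant $C$ such that*
$$\sup_{\omega\in\Omega}\ \sup_{f\in W(\beta,L)}\big(\mathbb E_{\omega,f}\,\rho^2(\tilde f_T,f)\big)^{1/2}\le(1+o(1))\sqrt{C^*}\,r_T+C\,T^{-3\beta/(2\beta+2\kappa)}.$$
*The same bound holds for $\rho_{\mathbb Z}(\tilde f_T^{\,h},f)$ when $f$ ranges over $W(\beta,L)\cap\mathcal F(h)$.*

## 3. Lower Bounds

The second term in Theorem 2 is unavoidable, even for shapes made of $d+1$ sinusoids of equal amplitude.

**Theorem 3.** *There is $\gamma_0=\gamma_0(d,\tau)>0$ such that, for $\gamma\le\gamma_0$, $\beta>\tau/2$, $L>0$ and all large $T$,*
$$\inf_{\hat f}\ \sup_{\omega\in\Omega}\ \sup_{f\in W(\beta,L)\cap\mathcal F(h)}\mathbb E_{\omega,f}\,\rho^2(\hat f,f)\ge C^{-1}L\,(LT^3)^{-\beta/(\beta+\kappa)},$$
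*where $C$ depends only on $d$, $\tau$ and $\beta$.*

Let $\mathcal R_T$ be the minimax quadratic risk with unknown $\omega\in\Omega$, either for $\rho$ on $W(\beta,L)$ or for $\rho_{\mathbb Z}$ on $W(\beta,L)\cap\mathcal F(h)$.

**Corollary 4** (the threshold). *Let $\gamma\le\gamma_0$, $\beta>\tau/2$ and $L>0$.*

1. *If $\beta>\beta_c$, then $\mathcal R_T\sim C^*r_T^2$.*
2. *If $\beta=\beta_c$, then $\mathcal R_T\asymp r_T^2$, but $\liminf_{T}\mathcal R_T/(C^*r_T^2)$ tends to infinity as $L\to\infty$.*
3. *If $\beta<\beta_c$, then $\mathcal R_T\asymp T^{-3\beta/(\beta+\kappa)}$, which exceeds $r_T^2$ by a power of $T$.*

*The estimators of Section 2.3 attain these rates, and the constant in the first case.*

This follows by comparing the exponents in Theorems 1–3. At $\beta=\beta_c$, the power $\kappa/(\beta+\kappa)$ of $L$ in Theorem 3 exceeds the power $d/(2\beta+d)$ in $C^*$. The third range is never empty, since $\beta_c>\tau/2$.

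The next result involves no Diophantine class. Put
$$\kappa_0=d^2+d-1,\qquad\beta_0=\frac{2d^2-d-2}4,$$
which are the limits of (3) as $\tau\downarrow d-1$.

**Theorem 5** (a positive proportion of frequencies). *Let $\beta>0$ and $L>0$. There is $C=C(d,\beta)$ with the following property. For all large $T$ and every estimator $\hat f$, the unit ball contains a set of Lebesgue measure at least $C^{-1}$, for each point $\omega$ of which some trigonometric polynomial $f\in W(\beta,L)\cap\mathcal F(h)$ satisfies*
$$\mathbb E_{\omega,f}\,\rho^2(\hat f,f)\ge C^{-1}L\,(LT^3)^{-\beta/(\beta+\kappa_0)}.$$

**Remark 6.** If $\beta>\beta_0$, apply Theorem 2 with $\tau$ close to $d-1$ and $\gamma$ small. Pinsker's bound is then attained uniformly outside a set of frequencies of arbitrarily small measure. If $\beta<\beta_0$, Theorem 5 shows that not even Pinsker's rate is attainable in this sense. For $d=2,3,4$, the value of $\beta_0$ is $1$, $13/4$, $13/2$.

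**Remark 7.** We do not determine the exact constant for $\beta\le\beta_c$, nor the minimax rate for $\beta\le\tau/2$. The estimator searches a finite but large family, and no claim is made about its practical cost.

## 4. Proofs

In this section $T$ is large and $C$ may change from line to line. In Sections 4.1 and 4.2, $C$ depends only on $d,\gamma,\tau,\beta,L,h$. We write
$$\Phi(u)=\int_{-1/2}^{1/2}e^{2i\pi us}ds=\frac{\sin\pi u}{\pi u},$$
and we use the following elementary facts:

- $|\Phi(u)|+|\Phi'(u)|\le C/(1+|u|)$ for all $u$;
- $|\Phi(u)|\le2/\pi$ for $|u|\ge1/2$;
- $2/\pi\le\Phi(u)\le1$ and $|\Phi'(u)|\ge2|u|$ for $|u|\le1/2$.

Since $\kappa>3\tau$ and $2\kappa>3d$, we have $\ell\bar K^\tau=o(\sqrt T)$ and $\bar K^d\le T$.

**4.1. PROOF OF THEOREM 1.** We need two lemmas, which are proved at the end of this subsection. Let $g_K$ be the part of (2) with labels in $B_K$.

**Lemma 1.** *Assume (P) and (F).*

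(a) *The series (2) converges, $\|g\|_T\le C$, and $\|g-g_K\|_T\le CK^{-\beta}$ for $1\le K\le T^{1/\tau}$.*

(b) *For $k\in B_{\bar K}$ and $|u|\le1/2$,*
$$|\mathbb E z(k\cdot\omega+u/T)-c_k\Phi(u)|+|\mathbb E y(k\cdot\omega+u/T)-c_k\Phi'(u)|\le CT^{-1/2}.$$

**Lemma 2.** *Let $\omega,\omega'\in\Omega$ and $1\le K,K'\le R\le T$. Call $k\in B_K$ and $k'\in B_{K'}$ partners if $|k\cdot\omega-k'\cdot\omega'|<\gamma(2R)^{-\tau}/2$. Each label has at most one partner. Let $D$ be the matrix with entries $\Phi(T(k'\cdot\omega'-k\cdot\omega))$ at pairs of partners and zero elsewhere. Then, in operator norm,*
$$\|E_{\omega',K'}^*E_{\omega,K}-D\|\le C\ell R^\tau/T .$$
*In particular, $\|E_{\omega,K}^*E_{\omega,K}-I\|\le C\ell K^\tau/T$.*

*Upper bound.* Take $K=T^{1/(\tau+d)}$ and $E=E_{\omega,K}$. Then $\|E^*E-I\|=o(1)$, and $K^{-\beta}=o(r_T)$ because $\tau<2\beta$. As an estimator of $(c_k)_{k\in B_K}$, the vector $x=(E^*E)^{-1}E^*X$ has bias of norm $O(K^{-\beta})$ and coordinate variances $(1+o(1))/T$. By (4), the estimator $q^0x$ has squared $\mathbb L_2$ risk at most $(C^*+o(1))r_T^2$.

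*Lower bound.* Fix $\delta\in(0,1)$ and put $\phi_j=j\pi/(d+2)$. Let
$$f_0(x)=2\alpha\sum_{j=1}^d\cos(2\pi x_j+\phi_j),$$
with $\alpha>0$ chosen so that the Sobolev sum of $f_0$ equals $\delta L$. Denote its coefficients by $c^0$.

Let $\mathcal C$ be the convex set of functions $f_0+\varphi$, where $\varphi\in W(\beta,(1-\delta)L)$ has its labels in $\ell<|k|\le K$. The diameter of $\mathcal C$ tends to zero. Every proper subgroup of $\mathbb Z^d$ omits a coordinate vector, so $\mathcal C\subset W(\beta,L)\cap\mathcal F(h)$ for large $T$.

The nonzero values of $c^0$ are distinct. Hence there is $\delta_0>0$ with $\|c^0\circ A-c^0\|\ge4\delta_0$ for all $A\ne I$ in $GL_d(\mathbb Q)$. For any estimator $\hat f$, at most one $A$ therefore satisfies $\|\hat c\circ A-c^0\|<2\delta_0$. Let $\check f$ be the projection of $\hat c\circ A$ onto $\mathcal C$ if this $A$ exists, and let $\check f=f_0$ otherwise.

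Once the diameter of $\mathcal C$ is below $\delta_0$, we have
$$\|\check f-f\|_2\le\rho(\hat f,f)\qquad\text{for all } f\in\mathcal C.$$
Indeed, this is clear if $\rho(\hat f,f)\ge\delta_0$, and otherwise the matrix $A$ above realizes the infimum in $\rho$.

On $\mathcal C$ the statistic $x$ is sufficient. In real coordinates it is Gaussian and unbiased, with covariance at least $(1-o(1))I/T$. It can thus be simulated from a white sequence model with variance $(1-o(1))/T$. In that model, restricting the labels to $\ell<|k|\le K$ lowers the minimax risk by at most $C(\ell^d/T+K^{-2\beta})=o(r_T^2)$. Apply Pinsker's theorem with radius $(1-\delta)L$, and let $\delta\to0$. $\square$

*4.1.1. Proof of Lemma 1.* (a) Put $R_0=T^{1/\tau}$. Consider the labels whose lines fall in a given interval of length $1/T$. By (P), they are $(\gamma T)^{1/\tau}$-separated and lie in a slab of width at most $1/(\gamma T)$. A volume comparison shows that at most $C(1+R/R_0)^{d-1}$ of them lie in $B_{2R}$.

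The indicator of $[-T/2,T/2]$ is at most $C\Phi(t/T)^2$, and
$$\frac1T\int_{\mathbb R}\Phi(t/T)^2e^{2i\pi\lambda t}dt=(1-T|\lambda|)_+ .$$
Expanding the square, we find that the part of (2) with $R<|k|\le2R$ has norm at most $C(1+R/R_0)^{(d-1)/2}R^{-\beta}$. Sum over $R=2^jK$, $j\ge0$, using $2\beta>d-1$.

(b) The labels outside $B_{R_0}$ contribute at most $C\|g-g_{R_0}\|_T\le CT^{-1/2}$. For $R\ge\bar K$, the lines with labels in $B_R$ are $\gamma(2R)^{-\tau}$-separated, so
$$\sum_{l\in B_R,\ l\ne k}(1+T|(l-k)\cdot\omega|)^{-2}\le C(R^\tau/T)^2 .$$
By Cauchy–Schwarz, the labels in $B_{\bar K}\setminus\{k\}$ contribute at most $C\bar K^\tau/T$. A dyadic shell of radius $R$ between $\bar K$ and $R_0$ contributes at most $CR^{\tau-\beta}/T\le CR^{\tau/2}/T$. The total is $O(T^{-1/2})$. $\square$

*4.1.2. Proof of Lemma 2.* Both families of lines are $\Delta$-separated, with $\Delta=\gamma(2R)^{-\tau}$. This gives uniqueness of partners. The entries of $E_{\omega',K'}^*E_{\omega,K}$ are $\Phi(T(k'\cdot\omega'-k\cdot\omega))$. After removal of $D$, every absolute row sum and column sum is at most
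$$C\sum_{j\le\#B_R}\frac1{jT\Delta}\le\frac{C\ell}{T\Delta}.$$
Schur's test concludes the proof. $\square$

**4.2. PROOF OF THEOREM 2.** Fix $\omega\in\Omega$ and $f\in W(\beta,L)$, and put
$$K_*=\big\lfloor\min\big(T^{3/(2\beta+2\kappa)},\,T^{2/(4\beta+d)}\big)\big\rfloor,\qquad \varepsilon^2=T^{-3\beta/(\beta+\kappa)}+\ell^3T^{-4\beta/(4\beta+d)}.$$
The second term of $\varepsilon^2$ is $o(r_T^2)$, and $T\varepsilon^2$ grows at least like a power of $T$. Moreover $K_*\le\bar K$ and
$$K_*^{-2\beta}+\ell^3K_*^{d/2}/T+K_*^{2\kappa}/T^3\le C\varepsilon^2. \tag{6}$$

*Control of the noise.* Let $\xi$ be a centered real Gaussian vector with covariance at most $2I/T$. Let $v$ be a fixed vector and $0\le Q\le I$ a fixed symmetric matrix. The Gaussian tail bound and [14, Lemma 1] give, with probability at least $1-4e^{-\ell^2}$,
$$|\langle v,\xi\rangle|\le\frac{2\ell\|v\|}{\sqrt T},\qquad|\langle Q\xi,\xi\rangle-\mathbb E\langle Q\xi,\xi\rangle|\le\frac{4(\ell\|Q\|_{\rm HS}+\ell^2)}T. \tag{7}$$
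By Lemma 2, this applies to the noise in $E^*_{\omega',K}X$, viewed as a real vector.

We impose (7) on the linear and quadratic forms used below, for all candidates $(\omega',K)$, all weights in $\mathcal Q_T$ and all subgroups in Section 2.3.3. These forms are deterministic, and their number is bounded by a power of $T$. The resulting event $\mathcal G$ satisfies $\mathbb P(\mathcal G^c)=O(T^{-j})$ for every $j$. The fourth moments of the norms of both estimators are polynomially bounded. So $\mathcal G^c$ contributes $o(1/T)$ to the risk, and it suffices to bound the loss on $\mathcal G$.

A finer bound is needed near the true lines. Order $B_{K_*}$ by decreasing $|c_k|$, and let $\operatorname{rk}(k)\geq 1$ be the rank of $k$. Define
$$\zeta_k=\sqrt T\sup_{|u|\le1/2}|y(k\cdot\omega+u/T)-c_k\Phi'(u)|,\qquad Z=1+\max_{k\in B_{K_*}}\frac{\zeta_k}{\operatorname{rk}(k)^{\eta}}.$$
The noise in $\sqrt T\,y(k\cdot\omega+u/T)$ and its derivative in $u$ are Gaussian with bounded variance. Lemma 1(b) and the inequality $\sup|w|\le\int_{-1/2}^{1/2}(|w|+|w'|)$ show that each moment of $\zeta_k$ is uniformly bounded. Hence, whenever $j\eta>1$,
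$$\mathbb E(Z-1)^j\le C_j\sum_{r\ge1}r^{-j\eta}<\infty. \tag{8}$$

*The selected frequencies.* Put $b(\omega',K)=\|g-P_{\omega',K}\,g\|_T$ and
$$J(\omega',K)=b^2+\ell^3K^{d/2}/T+(KV)^{2\kappa}/T^3 .$$
Expand $\|P_{\omega',K}X\|_T^2$ and use (7). Up to a term that does not depend on $(\omega',K)$, criterion (5) differs from $J$ by at most
$$C\ell b/\sqrt T+C(\ell K^{d/2}+\ell^2)/T\le J/2 .$$
Therefore $J(\hat\omega,\hat K)\le3J(\omega_T,K_*)$, where $\omega_T\in\Omega_T$ is a point within $T^{-3}$ of $\omega$.

Replacing $\omega$ by $\omega_T$ moves $g_{K_*}$ by at most $CK_*^{d/2+1}T^{-2}\le C/T$. Thus $b(\omega_T,K_*)\le C\varepsilon$. By Lemma 1(b) and (7), for $k\in B_{K_*}$,
$$|z(k\cdot\omega_T)-c_k|\le\sigma,\qquad\sqrt T\,|y(k\cdot\omega_T)|\le\zeta_k+1 .$$
If $|z(k\cdot\omega_T)|\ge4\sigma$ and $|c_l|\ge|c_k|$, it follows that $|z(l\cdot\omega_T)|\ge|z(k\cdot\omega_T)|/2$. So $\nu_k\ge\operatorname{rk}(k)$ for these $k$, and $V(\omega_T,K_*)\le2Z$. With (6), we obtain
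$$J(\hat\omega,\hat K)\le C\varepsilon^2Z^{2\kappa}. \tag{9}$$

*The labels.* Call a subset of $\mathbb Z^d\times\mathbb Z^d$ *linear* if it lies in the graph $\{(k,Ak)\}$ of some $A\in GL_d(\mathbb Q)$. The next lemma says that an accurate matching of two spectra is either linear or small.

**Lemma 3.** *Let $\omega,\omega'\in\Omega$, $1\le K,K'\le\bar K$ and $\delta>0$. Let $\Gamma\subset B_K\times B_{K'}$ satisfy $|k\cdot\omega-k'\cdot\omega'|\le\delta$ for all $(k,k')\in\Gamma$. If $\Gamma$ is linear, the matrix can be taken in $\mathcal A_T$. If it is not, then*
$$\#\Gamma\le C(H\delta)^p,\qquad\text{where } H=\max\big(K^{\kappa-\tau}K'^{\,\tau},\ K^\tau K'^{\,\kappa-\tau}\big).$$

Because $p<2$, this bound on cardinality yields a bound on the mislabelled energy. Let $m=E^*_{\hat\omega,\hat K}\,g$ be the signal part of $(z_k)_{k\in B_{\hat K}}$.

**Lemma 4.** *On $\mathcal G$ there is $A\in\mathcal A_T$ with $\|m-c\circ A^{-1}\|\le C\varepsilon Z^\kappa$.*

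Both lemmas are proved after the theorem.

*The weights.* Let $\xi=(z_k)-m$ and $R(q)=\|(1-q)m\|^2+\|q\|^2/T$, with norms taken over $B_{\hat K}$. Direct expansion gives
$$\|qz-m\|^2=R(q)-2\operatorname{Re}\langle q(1-q)m,\xi\rangle+\sum_k q_k^2(|\xi_k|^2-1/T),$$
$$U(q)-\|\xi\|^2=\|qz-m\|^2+2\operatorname{Re}\langle(1-q)m,\xi\rangle-2\sum_k q_k(|\xi_k|^2-1/T).$$
By (7), both left-hand sides differ from $R(q)$ by at most
$$C\ell\sqrt{R(q)/T}+C\ell^2/T\le R(q)/\ell+C\ell^3/T .$$
Consequently
$$\|\tilde c-m\|^2\le(1+o(1))\min_{q\in\mathcal Q_T}R(q)+C\ell^3/T.$$
Take $q=q^0\circ A^{-1}$, with $A$ from Lemma 4 and $\beta'$ on the grid. Then $\|(1-q)m\|\le\|(1-q^0)c\|+C\varepsilon Z^\kappa$ and $\|q\|\le\|q^0\|$. By (4) and Lemma 4,
$$\|\tilde c-c\circ A^{-1}\|\le(1+o(1))\sqrt{C^*}\,r_T+C\varepsilon Z^\kappa. \tag{10}$$
The left-hand side dominates $\rho(\tilde f_T,f)$. Minkowski's inequality and (8) prove the first assertion.

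*The lattice.* Put $F^2=\sum_{k\ne0}|c_k|^2$ and $\varepsilon_1=\varepsilon Z^\kappa$. By (7), (9) and Lemma 4, every subgroup $\Lambda$ used in Section 2.3.3 satisfies
$$\Big|\Psi(\Lambda)-\sum_{k:\,Ak\notin\Lambda}|c_k|^2\Big|\le C(\varepsilon_1F+\varepsilon_1^2). \tag{11}$$

Suppose first that $F\ge C_1\varepsilon_1$ for a large constant $C_1$, so that the error in (11) is at most $hF^2/4$. Since $m$ is supported on $\mathbb Z^d$, the energy of $c$ outside the subgroup $\{k\in\mathbb Z^d:Ak\in\mathbb Z^d\}$ is at most $C\varepsilon_1^2<hF^2$. As $f\in\mathcal F(h)$, this subgroup is $\mathbb Z^d$. So $A$ is an integer matrix, and it is admissible by (11).

By (11) again, every admissible matrix $A_1$ satisfies $A\mathbb Z^d\subset A_1\mathbb Z^d$. Otherwise we would have $\Psi(A_1\mathbb Z^d)\ge3hF^2/4>\frac h2\Psi(\{0\})$. Maximality of the determinant now gives $\hat A\mathbb Z^d=A\mathbb Z^d$. Thus $A^{-1}\hat A\in GL_d(\mathbb Z)$, and
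$$\rho_{\mathbb Z}(\tilde f_T^{\,h},f)\le\|\tilde c-c\circ A^{-1}\|.$$

If instead $F<C_1\varepsilon_1$, comparison with the constant function $c_0$ gives $\rho_{\mathbb Z}(\tilde f_T^{\,h},f)\le\|\tilde c-c\circ A^{-1}\|+2F$. In both cases (10) and (8) conclude the proof. $\square$

*4.2.1. Proof of Lemma 3.* Let $\mathcal V\subset\mathbb Q^d\times\mathbb Q^d$ be the span of $\Gamma$. Suppose that both projections onto $\mathbb Q^d$ are injective on $\mathcal V$. Choose a basis $(k_i,k_i')$ of $\mathcal V$ in $\Gamma$. Complete $(k_i)$ and $(k_i')$ by coordinate vectors to nonsingular matrices $M$ and $M'$. Then $\Gamma$ lies in the graph of $M'M^{-1}\in\mathcal A_T$. Conversely, linearity forces both projections to be injective.

If $\Gamma$ is not linear, we may thus assume by symmetry that the second projection has rank $r<\dim\mathcal V$. Consider the norm
$$|(k,k')|_*=\max\big(|k|/K,\ |k'|/K',\ |k\cdot\omega-k'\cdot\omega'|/\delta\big)$$
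on $\mathbb R^{2d}$. Let $v_0=(k_0,k_0')$ be a shortest nonzero vector of $\mathcal V\cap\mathbb Z^{2d}$, and put $\mu=|v_0|_*\le1$. The set $\Gamma$ is a $\mu$-separated subset of the unit ball, so
$$\#\Gamma\le(3/\mu)^{2d}. \tag{12}$$

We claim that $\mathcal V$ contains a nonzero integer vector $(n,0)$ with $|(n,0)|_*\le(d+1)\mu K'^d$. If $k_0'=0$, take $v_0$.

Otherwise choose $v_1,\dots,v_{r-1}\in\Gamma$ such that the second components $k_0',\dots,k_{r-1}'$ form a basis of the projection of $\mathcal V$. Then choose $v_r\in\Gamma$ outside the span of $v_0,\dots,v_{r-1}$. Apply Cramer's rule on $r$ coordinates where that basis has a nonzero minor. With Hadamard's inequality, this gives integers $a_0,\dots,a_r$ such that
$$\sum_ia_ik_i'=0,\qquad a_r\ne0,\qquad|a_i|\le\prod_{j\ne i}|k_j'| .$$
Hence $|a_0|\le K'^d$, and $|a_i|\le\mu K'^d$ for $i\ge1$. The vector $\sum_ia_iv_i$ is nonzero by independence, and it proves the claim.

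Condition (P) applied to $n$ gives
$$\gamma(C\mu K'^dK)^{-\tau}\le|n\cdot\omega|\le C\mu K'^d\delta.$$
Since $d(1+\tau)=\kappa-\tau$, we get $\mu^{-(1+\tau)}\le CH\delta$. Insert this in (12). $\square$

*4.2.2. Proof of Lemma 4.* Put $s=b(\hat\omega,\hat K)+\varepsilon$ and $\hat V=V(\hat\omega,\hat K)$. Let $H$ be as in Lemma 3 for the pair $(K_*,\hat K)$, and put $\chi=H\hat VZT^{-3/2}$. Both $\tau$ and $\kappa-\tau$ are at least 1, so
$$\chi\le T^{-3/2}\max(K_*Z,\hat K\hat V)^\kappa.$$
By (6) and (9),
$$s+\chi\le C\varepsilon Z^\kappa. \tag{13}$$

*Step 1: most of the energy is matched.* Write $E=E_{\omega,K_*}$ and $E'=E_{\hat\omega,\hat K}$. Let $\bar c$ be the restriction of $c$ to $B_{K_*}$, and let $D$ be given by Lemma 2 with $R=\bar K$. Lemmas 1(a) and 2 give $\|P_{\hat\omega,\hat K}-E'E'^*\|\le CT^{-1/2}$ and, with errors measured in $\ell_2$,
$$m=D\bar c+O(s),\qquad \bar c=E^*g+O(s)=E^*E'm+O(s)=D^*D\bar c+O(s).$$
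If $k$ has a partner $k'$, put $u_k=T(k'\cdot\hat\omega-k\cdot\omega)$. The matrix $D^*D$ is diagonal. Its entry is $\Phi(u_k)^2$ when $k$ has a partner and zero otherwise.

Let $S$ be the set of $k\in B_{K_*}$ having a partner with $|u_k|\le1/2$. Let $c^S$ be the sequence equal to $c_k$ at the partner of each $k\in S$, and zero elsewhere. The entries of $I-D^*D$ are at least $1-4/\pi^2$ outside $S$, and at least $1-\Phi(u_k)$ on $S$. Therefore
$$\|c\,\mathbf 1_{\mathbb Z^d\setminus S}\|+\|m-c^S\|\le Cs. \tag{14}$$

*Step 2: the strongest matched lines are labelled linearly.* Identify each subset of $S$ with its set of pairs $(k,k')$, and put $S(x)=\{k\in S:|c_k|\ge x\}$. If $S$ is linear, let $S_0=S$. Otherwise let $x_0$ be the largest of the values $|c_k|$, $k\in S$, for which $S(x_0)$ is not linear, and let $S_0=\{k\in S:|c_k|>x_0\}$.

In both cases $S_0$ lies in the graph of some $A\in\mathcal A_T$. Put $\mathcal E=\sum_{k\in S\setminus S_0}|c_k|^2$. By (14),
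$$\|m-c\circ A^{-1}\|\le Cs+2\sqrt{\mathcal E}.$$
Let $Y^2=\mathcal E+s^2+\chi^2$. It suffices to prove
$$\mathcal E\le C\chi^pY^{2-p}. \tag{15}$$
Indeed, Young's inequality then gives $Y\le C(s+\chi)$, and (13) finishes the proof. We may assume that $S$ is not linear. Note that $x_0\le Y$.

*Step 3: the remaining lines above the noise level.* Let $10\sigma\le x\le x_0$, $n_x=\#S(x)$ and $k\in S(x)$. By Lemma 1(b) and (7), $|z_{k'}-c_k\Phi(u_k)|\le\sigma$. Hence $|z_{k'}|\ge x/2\ge4\sigma$, so $k'$ enters the maximum defining $\hat V$.

Any label $l$ counted by $\nu_{k'}$ has $|z_l|\ge x/4$, and therefore $|m_l|\ge x/5$. For such a label, either $|c^S_l|\ge x/10$ or $|m_l-c_l^S|\ge x/10$. Using (14) and the definition of $\mathcal E$, we obtain
$$\nu_{k'}\le n_x+CY^2/x^2,\qquad\operatorname{rk}(k)\le n_x+CY^2/x^2 .$$
The definitions of $\hat V$ and $Z$ now give
$$2x|u_k|\le|c_k\Phi'(u_k)|\le|y(k'\cdot\hat\omega)|+\frac{\zeta_k}{\sqrt T}\le\frac{C\hat VZ}{\sqrt T}\Big(n_x+\frac{Y^2}{x^2}\Big)^\eta .$$
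The set $S(x)$ is not linear, so Lemma 3 yields
$$n_x\le C(\chi/x)^p\,(n_x+Y^2/x^2)^{\eta p}. \tag{16}$$

Put $p'=p(1+2\eta)=2-(2-p)^2/2<2$. If $n_x>Y^2/x^2$, then $\chi/x\le\sqrt{n_x}$, and (16) gives $n_x\le Cn_x^{p'/2}$, that is, $n_x\le C$. Since $x\le Y$, we have $n_x\le CY^2/x^2$ in every case. Returning to (16), we get
$$n_x\le C\chi^pY^{2\eta p}x^{-p'}.$$
Hence
$$\sum_{k\in S,\ 10\sigma\le|c_k|\le x_0}|c_k|^2\le C\chi^pY^{2\eta p}\int_0^{x_0}x^{1-p'}dx\le C\chi^pY^{2-p}.$$

*Step 4: the lines below the noise level.* Lemma 3 with $\delta=1/T$ gives $\#S\le C(H/T)^p\le C(\chi\sqrt T)^p$. The labels in $S$ with $|c_k|<10\sigma$ therefore carry energy at most
$$C\chi^p\,\ell^4\,T^{-(2-p)/2}\le C\chi^p\varepsilon^{2-p}\le C\chi^pY^{2-p}.$$
This proves (15). $\square$

**4.3. PROOF OF THEOREM 3.** We construct two different shapes whose lines almost coincide. The difficulty is to keep both frequency vectors in $\Omega$, and we overcome it by choosing them at random. From now on, constants do not depend on $L$ or $\gamma$. Let $K$ be large and put $N=K^{d+1}$.

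**Lemma 5.** *There is a set $\mathcal P$ of at least $C^{-1}N^d$ primitive vectors $a\in\mathbb Z^{d+1}$, with $K^d/2\le|a|\le K^d$, having the following property. For each $a\in\mathcal P$ there is a $(d+1)\times d$ integer matrix $M_a$, with all singular values in $[C^{-1}K,CK]$, such that $M_a^\top$ maps $\mathbb Z^{d+1}$ onto $\mathbb Z^d$ with kernel $\mathbb Za$.*

*The shapes.* Let $k_1,\dots,k_{d+1}$ be the rows of $M_a$. With $\phi_j=j\pi/(d+2)$, set
$$f_a(x)=2\alpha\sum_{j=1}^{d+1}\cos(2\pi k_j\cdot x+\phi_j),\qquad\alpha=C_0^{-1}\sqrt L\,K^{-\beta}.$$
The vectors $\pm k_j$ are nonzero and distinct, because $\mathbb Za$ has no short nonzero vector. For $C_0$ large, $f_a\in W(\beta,L)$. The $k_j$ generate $\mathbb Z^d$, so every proper subgroup omits one of them. Hence $f_a\in\mathcal F(h)$.

Let $a'\in\mathcal P$ with $a'\ne\pm a$, and let $k_j'$ be the rows of $M_{a'}$. No matrix $A$ satisfies $Ak_j=k_j'$ for all $j$, since this would imply $\sum_ja_jk_j'=0$. The numbers $0$ and $e^{\pm i\phi_j}$ are distinct, so
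$$\rho(f_{a'},f_a)\ge C^{-1}\alpha. \tag{17}$$

*The frequencies.* Draw $a$ and $a'$ independently and uniformly from $\mathcal P$, and put $n=M_a^\top a'$. Then $|n|\le CN$, and $n=0$ exactly when $a'=\pm a$. Given $a$, two vectors $a'$ with the same image differ by a multiple of $a$, so each image has at most five preimages. Thus
$$\mathbb P(n=n_1)\le CN^{-d}\qquad\text{for every }n_1\in\mathbb Z^d. \tag{18}$$

If $n\ne0$, draw $\lambda$ uniformly from the ball of radius $K/C_1$ in the $(d-1)$-dimensional space $\{a,a'\}^\perp$. If $n=0$, put $\lambda=0$. The range of $M_a$ is $a^\perp$, so we can write
$$\lambda=M_a\omega_0=M_{a'}\omega_0'.$$
For $C_1$ large, $|\omega_0|$ and $|\omega_0'|$ are at most $1/2$. Given $(a,a')$ with $n\ne0$, the vector $\omega_0$ lies in $n^\perp$. By the bounds on singular values, it has density at most $C$ on that hyperplane.

Finally, let $\xi,\xi'$ be independent and uniform on the unit ball of $\mathbb R^d$. For $0<\delta\le1/2$, put
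$$\omega=\omega_0+\delta\xi,\qquad\omega'=\omega_0'+\delta\xi'. \tag{19}$$
The vectors $\omega$ and $\omega'$ have the same law, and $|M_a\omega-M_{a'}\omega'|\le CK\delta$.

**Lemma 6.** *If $\delta=N^{-1-\tau}$, $\gamma\le\gamma_0(d,\tau)$ and $K$ is large, then $\mathbb P(\omega\notin\Omega)\le1/3$.*

With this choice of $\delta$, we have $K\delta=K^{-\kappa}$, and some outcome has $a'\ne\pm a$ and $\omega,\omega'\in\Omega$. Let $g$ and $g'$ be the signals of $(\omega,f_a)$ and $(\omega',f_{a'})$. They have the same amplitudes and phases. Their frequencies are the coordinates of $M_a\omega$ and of $M_{a'}\omega'$. The Kullback–Leibler divergence between the two laws is therefore
$$\mathrm{KL}=\frac T2\|g-g'\|_T^2\le C\alpha^2T^3(K\delta)^2\le CLT^3K^{-2\beta-2\kappa}. \tag{20}$$
Choose $K=(LT^3)^{1/(2\beta+2\kappa)}$, so that $\mathrm{KL}\le C$.

By the two-point bound [18, Section 2.2 and Theorem 2.2], every estimator has quadratic risk at least $\rho^2(f_{a'},f_a)e^{-\mathrm{KL}}/16$ at one of the two parameters. By (17), this is at least $C^{-1}LK^{-2\beta}$. $\square$

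*4.3.1. Proof of Lemma 5.* Put $Q=K^d$, so that $Q^{d+1}=N^d$. Primitive vectors have density $1/\zeta(d+1)$ in $\mathbb Z^{d+1}$. So at least $C^{-1}Q^{d+1}$ of them satisfy $Q/2\le|a|\le Q$.

We discard those orthogonal to a primitive vector $v$ with $|v|\le\epsilon K$, where $\epsilon<1$. Fix $v$, and suppose that its largest absolute coordinate $j$ is the last one. If $a\cdot v=0$, then $a$ is determined by its first $d$ coordinates, and these satisfy
$$\sum_{i\le d}a_iv_i\equiv0\pmod j.$$
Since $v$ is primitive, this congruence selects a fraction $1/j$ of the residue classes. As $j\le Q$, it has at most $CQ^d/j$ solutions in the range considered. Summing over $v$, we discard at most $CQ^d(\epsilon K)^d=C\epsilon^dQ^{d+1}$ vectors. For a small fixed $\epsilon$, at least half remain, and they form $\mathcal P$.

For $a\in\mathcal P$, the lattice $a^\perp\cap\mathbb Z^{d+1}$ has covolume $|a|\asymp K^d$ and no nonzero vector shorter than $\epsilon K$. Every lattice of rank $d$ has a basis whose product of lengths is at most $C(d)$ times its covolume [3]. The vectors of such a basis therefore have lengths at most $CK$. Take them as the columns of $M_a$.

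The singular values of $M_a$ are at most $CK$ and their product is $|a|$, so all are of order $K$. The lattice is primitive, so its basis extends to a basis of $\mathbb Z^{d+1}$. Hence $M_a^\top$ is onto. Its kernel is $\mathbb Ra\cap\mathbb Z^{d+1}=\mathbb Za$. $\square$

*4.3.2. Proof of Lemma 6.* Let $|k\wedge n|$ denote the area of the parallelogram spanned by $k$ and $n$. We first show that, for $R,R'\ge1$ and $x>0$,
$$\#\{(k,n)\in B_R\times B_{R'}:\ 0<|k\wedge n|\le x\}\le Cx(RR')^{d-1}. \tag{21}$$
By symmetry, assume $R\le R'$. Some minor, say $k_1n_2-k_2n_1$, is nonzero and at most $x$ in absolute value. Fix $\tilde k=(k_1,k_2)\ne0$, with greatest common divisor $j$. The minor takes at most $2x/j$ nonzero values. Each value arises from at most $CR'j/|\tilde k|$ pairs $(n_1,n_2)$. Summing over $\tilde k$ gives $CxRR'$, and the remaining coordinates contribute a factor $C(RR')^{d-2}$. This proves (21).

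*Labels parallel to $n$.* For $n\ne0$, let $n^\circ$ be the primitive vector in the direction of $n$. Put
$$\mathcal N=\{n:\ 0<|n|\le CN,\ |n^\circ|\ge\epsilon N\}.$$
The number of nonzero vectors of $B_{CN}$ outside $\mathcal N$ is at most $\sum_{0<|v|<\epsilon N}CN/|v|\le C\epsilon^{d-1}N^d$. By (18),
$$\mathbb P(n\notin\mathcal N)\le C\epsilon^{d-1}+CN^{-d}. \tag{22}$$
Fix $\epsilon$ so that this is at most $1/6$ for large $K$.

A multiple of $n^\circ$ violates (P) only if $n^\circ$ does. For $n\in\mathcal N$, the randomness of $\xi$ bounds the probability of this event by
$$C\gamma|n^\circ|^{-1-\tau}/\delta\le C\gamma\epsilon^{-1-\tau}.$$

*Other labels.* Suppose that $k\wedge n\ne0$. The projection of $k$ onto $n^\perp$ has length $|k\wedge n|/|n|$. Condition on $a$, $a'$ and $\xi$, and use the bounded density of $\omega_0$. The label $k$ violates (P) with probability at most
$$\min\Big(1,\frac{C\gamma N}{|k|^\tau|k\wedge n|}\Big)\le\Big(\frac{C\gamma N}{|k|^\tau|k\wedge n|}\Big)^s,$$
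where we fix $s$ with $d/(1+\tau)<s<1$.

By (21) and a dyadic decomposition in $x$, the sum of $|k\wedge n|^{-s}$ over nonparallel pairs in $B_R\times B_{CN}$ is at most $C(RN)^{d-s}$. Use (18) and split the labels into dyadic shells. The probability that some nonparallel label violates (P) is at most
$$C\sum_{R=1,2,4,\dots}N^{-d}(\gamma NR^{-\tau})^s(RN)^{d-s}=C\gamma^s\sum_RR^{d-s(1+\tau)}\le C\gamma^s .$$
For small $\gamma$, the three probabilities add up to at most $1/3$. $\square$

**4.4. PROOF OF THEOREM 5.** Use construction (19) with $\delta=N^{-d}$, so that $K\delta=K^{-\kappa_0}$. Take $K=(LT^3)^{1/(2\beta+2\kappa_0)}$. Given $\hat f$, let $\mathcal B$ be the set of $w$ in the unit ball such that
$$\max_{a\in\mathcal P}\mathbb E_{w,f_a}\,\rho^2(\hat f,f_a)\ge C_2^{-1}LK^{-2\beta}.$$
Take $C_2$ large. Then (17), the first inequality of (20) and the two-point bound show that $\omega\in\mathcal B$ or $\omega'\in\mathcal B$ whenever $n\ne0$. Hence $\mathbb P(\omega\in\mathcal B)\ge1/2-o(1)$.

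By (22) and the bounded density of $\omega_0$, we can fix $\epsilon$ so that, for large $K$,
$$\mathbb P(\omega\in\mathcal B,\ |\omega|\ge\epsilon,\ n\in\mathcal N)\ge1/5 .$$
Let $\Sigma_n=\{w:\epsilon\le|w|\le1,\ |n\cdot w|\le\delta|n|\}$, and put $G=\sum_{n\in\mathcal N}\mathbf 1_{\Sigma_n}$. Given $(a,a')$ with $n\neq 0$, the vector $\omega$ satisfies $|n\cdot\omega|\le\delta|n|$ and has density at most $C/\delta$. Together with (18), this gives
$$\frac15\le C\int_{\mathcal B}G\le C\,\operatorname{Vol}(\mathcal B)^{1/2}\Big(\int G^2\Big)^{1/2}.$$
It remains to bound $\int G^2=\sum_{n,n'\in\mathcal N}\operatorname{Vol}(\Sigma_n\cap\Sigma_{n'})$ by a constant.

Each $n\in\mathcal N$ is parallel to a bounded number of vectors in $\mathcal N$. So parallel pairs contribute at most $CN^d\delta=C$. We turn to nonparallel pairs.

If $d=2$ and $w\in\Sigma_n\cap\Sigma_{n'}$, then
$$|n\wedge n'|\,|w|\le|n|\,|n'\cdot w|+|n'|\,|n\cdot w|\le C.$$
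By (21), at most $CN^2$ nonparallel pairs have a nonempty intersection. Each contributes at most $C\delta=CN^{-2}$.

If $d\ge3$, then $\operatorname{Vol}(\Sigma_n\cap\Sigma_{n'})\le C\delta^2N^2/|n\wedge n'|$. Fix $n\in\mathcal N$. For $1\le r\le CN$, at most $CNr^{d-1}$ vectors of $\mathcal N$ lie within distance $r$ of the line $\mathbb Rn$. Moreover,
$$|n\wedge n'|\ge\max\big(1,\ \epsilon N\operatorname{dist}(n',\mathbb Rn)\big).$$
A dyadic decomposition in $r$ gives
$$\sum_{n':\,n\wedge n'\ne0}\frac1{|n\wedge n'|}\le CN+C\sum_{r=1,2,4,\dots;\ r\le CN}r^{d-2}\le CN^{d-2}.$$
The nonparallel pairs thus contribute at most $CN^d\cdot\delta^2N^2\cdot N^{d-2}=C$. $\square$

## References

[1] D. H. Bailey and D. J. Broadhurst, *Parallel integer relation detection: techniques and applications*, Math. Comp., 70 (2001), 1719–1736.

[2] C. Butucea and C. Matias, *Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model*, Bernoulli, 11 (2005), 309–340.

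[3] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.

[4] I. Castillo, *Semi-parametric second-order efficient estimation of the period of a signal*, Bernoulli, 13 (2007), 910–932.

[5] I. Castillo, C. Lévy-Leduc, and C. Matias, *Exact adaptive estimation of the shape of a periodic function with unknown period corrupted by white noise*, Math. Methods Statist., 15 (2006), 146–175.

[6] L. Cavalier, G. K. Golubev, D. Picard, and A. B. Tsybakov, *Oracle inequalities for inverse problems*, Ann. Statist., 30 (2002), 843–874.

[7] L. Cavalier and A. B. Tsybakov, *Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation*, Math. Methods Statist., 10 (2001), 247–282.

[8] S. Das, Y. Saiki, E. Sander, and J. A. Yorke, *Quantitative quasiperiodicity*, Nonlinearity, 30 (2017), 4111–4140.

[9] E. Gassiat and C. Lévy-Leduc, *Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape*, J. Time Series Anal., 27 (2006), 877–910.

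[10] G. K. Golubev, *Estimating the period of a signal of unknown shape corrupted by white noise*, Problems Inform. Transmission, 24 (1988), 288–299.

[11] P. Hall, J. Reimann, and J. Rice, *Nonparametric estimation of a periodic function*, Biometrika, 87 (2000), 545–557.

[12] P. Hall and J. Yin, *Nonparametric methods for deconvolving multiperiodic functions*, J. Roy. Statist. Soc. Ser. B, 65 (2003), 869–886.

[13] J. Laskar, *Frequency analysis for multi-dimensional systems. Global dynamics and diffusion*, Physica D, 67 (1993), 257–281.

[14] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000), 1302–1338.

[15] M. S. Pinsker, *Optimal filtration of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, 16 (1980), 120–133.

[16] M. Ruth, J. Kulik, and J. Burby, *Robust computation of higher-dimensional invariant tori from individual trajectories*, arXiv:2505.08715, 2025.

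[17] P. Serra, *A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation*, arXiv:2611.00821, 2026.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
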